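\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,amscd}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\syn}{\mathsf{Syn}}
\newcommand{\borel}{\mathsf{BorelStoch}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}

\title{On the Common Refinement of Causal Models:\\ A Completeness Theorem for Natural Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two causal models with hidden variables are abstractions of one and the same model. Causal models are taken to be functors from a string diagram category to the category of standard Borel spaces and Markov kernels, and abstractions to be natural transformations that respect what is observed. We show that two models have a common refinement if and only if every string diagram has the same observable distribution in both. Nothing is assumed about the graph or the regularity of the mechanisms, and mechanisms may be iterated. Moreover, each model has an explicit refinement whose abstractions are exactly the models indistinguishable from it. We then consider common abstractions. A model with densities or with continuous mechanisms has a canonical coarsest abstraction, which is an abstraction of every model indistinguishable from it. For unrestricted mechanisms, common abstractions always exist if and only if no two directed paths of the graph have the same endpoints.
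\end{abstract}

\section{Introduction}

Two causal models can agree about everything that is measured and disagree about what lies behind it. Suppose that two researchers explain heart disease by diet, acting through two kinds of cholesterol:
\[
\mathrm{Diet}\to\mathrm{LDL}\to\mathrm{HD},\qquad \mathrm{Diet}\to\mathrm{HDL}\to\mathrm{HD}.
\]
They record the same outcomes, but give the unobserved variables different values and different mechanisms. Can they be describing the same system?

\citet{OS} approached this kind of question by regarding causal models as functors \citep{JKZ} and abstractions as natural transformations. For finite models they found the condition under which a proposed merging of values is an abstraction, and they left continuous variables open. The approach has since been developed by \citet{ED} and \citet{LT}. These works show that natural transformations are \emph{sound}: models related by one make consistent predictions. Our two researchers need the converse. They have no map between their variables, and neither model need be an abstraction of the other. They want to know whether agreement in prediction guarantees a finer model of which both are abstractions.

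This paper proves that it does, provided that the predictions compared are those of all string diagrams. A diagram may store a hidden value and pass it to several runs of a mechanism, although it may not look at that value. Natural transformations preserve the observable distribution of every such diagram, so no weaker agreement could suffice. Our main theorem says that there is no other obstruction. It holds for all graphs, for discrete and continuous variables, and for arbitrary measurable mechanisms. Results of this type were known for special shapes, namely mechanisms with one input \citep{DEP}, processes ordered in time \citep{HK}, and one observed effect of two independent hidden causes \citep{BCL}.

The proof couples the two models on one infinite diagram and applies the Aldous--Hoover theorem. The resulting description is not a causal model, because it uses noise that is shared among several mechanisms and produced by none of them. In general no causal model can reproduce this noise. We show that it can nevertheless be replaced by the values of one fixed Brownian path, which changes probabilities but keeps the almost sure identities that we need.

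Section 2 sets up models and experiments, and Section 3 gives the main theorem. Section 4 treats interventions and shows that our one countability assumption is necessary. Section 5 relates the result to earlier work. Section 6 turns from common refinements to common abstractions. It shows that hidden variables are identified up to a canonical merging of values under weak assumptions, and finds the graphs on which no assumption is needed. The graph above is not one of them. Section 7 concludes.

\section{Categorical Representation of Models and Experiments}

A \emph{signature} $\Sigma$ consists of countably many variables and countably many boxes $f:X_1\otimes\dots\otimes X_k\to Y$, where $k\ge0$. A directed acyclic graph (DAG) $G$ has the signature $\Sigma_G$ with one box for each vertex, whose inputs are its parents. General signatures also allow interventions, and boxes such as $X\otimes X\to X$ that can be iterated. The string diagrams built from boxes by copying, discarding and swapping wires form the free Markov category $\syn_\Sigma$. We write $\syn_G$ for $\syn_{\Sigma_G}$. See \citet{Fritz} for background on Markov categories.

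A \emph{causal model} is a Markov functor $F:\syn_\Sigma\to\borel$. Concretely, it assigns a standard Borel space $F(X)$ to each variable and a Markov kernel $F(f)$ to each box. To say what is observed, we fix a standard Borel space $O_X$ for each variable and equip every model with measurable \emph{readings} $o^F_X:F(X)\to O_X$. A variable is hidden if $O_X$ is a point, and fully observed if its reading is the identity. We omit subscripts where possible and apply maps to tuples coordinatewise.

Diagrams without inputs have a simple description. An \emph{experiment} $e$ is a finite set of nodes, in which each node $v$ carries a box $f_v$ and a list of input nodes $v_1,\dots,v_k$ of matching types, with no directed cycles. The same box may occur at many nodes. Running $F$ on $e$ means drawing a value $x_v$ from $F(f_v)(\cdot\mid x_{v_1},\dots,x_{v_k})$ at each node, with fresh randomness each time. Let $P_F^e$ be the joint law of these values. Every diagram without inputs is an experiment followed by copying, discarding and swapping.

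A \emph{subexperiment} is a set of nodes closed under taking inputs. The node $v$ and its ancestors form a subexperiment $e|v$. We call an experiment of this form a \emph{history}, with \emph{top} $v$. Every node of a history is reached from the top by following numbered inputs, so there is at most one isomorphism between two histories. Up to isomorphism there are countably many experiments. We assume that every variable is the output of some history, since the other variables play no part in experiments.

\begin{definition}[indistinguishability]
Two models are \emph{indistinguishable} if, in every experiment, the readings at the nodes have the same joint law in both.
\end{definition}

We say that a property holds \emph{almost surely} in a model if it holds with probability one in every experiment. For each variable $X$, fix positive weights summing to one on the isomorphism classes of histories with output $X$. Let $\mu_X^F$ be the corresponding mixture of the laws of the top value. A property of single values then holds almost surely if and only if it holds $\mu_X^F$-almost everywhere for every $X$. For a list $A=(X_1,\dots,X_n)$ put $\mu_A^F=\mu^F_{X_1}\otimes\dots\otimes\mu^F_{X_n}$.

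We use two standard facts about kernels between standard Borel spaces. Every kernel $K$ has a measurable \emph{sampler} $\widehat K$, such that $\widehat K(x,\xi)$ has law $K(\cdot\mid x)$ when $\xi$ is uniform on $[0,1]$ \citep[Lemma 4.22]{Kal21}. Also, a kernel into a product has conditional distributions that depend measurably on its input \citep[Section 11]{Fritz}.

\section{Equivalence and Common Refinement}

Let $R$ and $F$ be models and let $\tau_X:R(X)\to F(X)$ be measurable maps. They form a natural transformation $R\Rightarrow F$ when the square
\[
\begin{CD}
R(X_1)\times\dots\times R(X_k) @>{R(f)}>> R(Y)\\
@V{\tau}VV @VV{\tau}V\\
F(X_1)\times\dots\times F(X_k) @>{F(f)}>> F(Y)
\end{CD}
\]
commutes for every box, that is, when
\begin{equation}\label{nat}
\tau_*R(f)(\cdot\mid r)=F(f)(\cdot\mid\tau r)
\end{equation}
for every input tuple $r$. For finite models this is the equation behind the causal homogeneity condition of \citet{OS}. For continuous models we must allow for null sets, which experiments cannot detect.

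\begin{definition}[abstraction]
The family $\tau$ is an \emph{abstraction} $R\to F$ if, almost surely in $R$, equation \eqref{nat} holds at the inputs of every node and $o^F\tau=o^R$ holds at every node. It is \emph{strict} if \eqref{nat} holds everywhere. We then call $F$ an abstraction of $R$, and $R$ a \emph{refinement} of $F$. An \emph{isomorphism} is an abstraction with an almost sure inverse that is also an abstraction.
\end{definition}

\begin{lemma}\label{basic}
Let $\tau:R\to F$ be an abstraction.
\begin{enumerate}
\item[(i)] Run $R$ on an experiment $e$ and condition on the values in a subexperiment $e_0$. The images of the other values are distributed as if $F$ had been run from the images of the values in $e_0$. In particular $\tau_*P_R^e=P_F^e$, and $R$ and $F$ are indistinguishable.
\item[(ii)] If $\sigma:R\to M$ is an abstraction and $\sigma=\rho\tau$ almost surely for measurable maps $\rho$, then $\rho:F\to M$ is an abstraction.
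\end{enumerate}
\end{lemma}

\begin{proof}
(i) List the nodes in a causal order that begins with $e_0$. By \eqref{nat}, the image of the value at $v$ has conditional law $F(f_v)(\cdot\mid\tau r)$ given all earlier values, where $r$ is the input tuple of $v$. The statements about laws follow, and do not use the readings.

(ii) At a node with box $f$ and inputs $r$, almost surely $\sigma=\rho\tau$ holds $R(f)(\cdot\mid r)$-almost everywhere. Hence
\[
\rho_*F(f)(\cdot\mid\tau r)=\sigma_*R(f)(\cdot\mid r)=M(f)(\cdot\mid\rho\tau r).
\]
Likewise $o^M\rho\tau=o^R=o^F\tau$ almost surely. By (i), these identities pass to $F$.
\end{proof}

The refinements we construct all live on one \emph{free model} $\Omega$. Its values are the finite well-typed terms
\[
f[\xi](r_1,\dots,r_k),
\]
where $f$ is a box, the $r_i$ are terms, and $\xi\in[0,1]$ is a \emph{seed}. The space $\Omega(X)$ of terms with output $X$ is a countable disjoint union of cubes, so it is standard Borel. The kernel $\Omega(f)$ draws a uniform seed and forms the displayed term. Thus a value of $\Omega$ records all the noise that went into it. Measurable maps $z:\Omega(X)\to F(X)$ are natural exactly when $z(f[\xi](r))$ has law $F(f)(\cdot\mid zr)$ for uniform $\xi$, for all $f$ and all tuples $r$.

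Split a seed measurably into two independent uniform variables $\xi',\xi''$. Given a model $F$, define a natural transformation $\sigma:\Omega\Rightarrow F$ recursively by
\[
\sigma(f[\xi](r))=\widehat{F(f)}(\sigma r,\xi').
\]
Let $F^*$ be $\Omega$ with the readings $o^F\sigma$. It is a structural equation version of $F$ in which every value remembers its ancestry and carries some unused noise.

\begin{theorem}[completeness]\label{main}
For any two models $F,F'$ over a signature, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ and $F'$ are indistinguishable.
\item[(b)] $F$ and $F'$ are strict abstractions of a common model.
\item[(c)] $F'$ is a strict abstraction of $F^*$.
\item[(d)] $F$ and $F'$ are connected by a finite chain of abstractions, each pointing in either direction.
\end{enumerate}
\end{theorem}

Every model receives a natural transformation from $\Omega$. The content of (b) is that two such transformations can be chosen to give the same readings, in all experiments at once. Part (c) adds that a single refinement serves the whole equivalence class.

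Nothing is gained by admitting transformations $\alpha$ with stochastic components in (d). Naturality gives $\alpha_A F(d)=F'(d)$ for every diagram $d$ with no inputs and output list $A$. So if the components $\alpha_A$ preserve readings, then (a) holds.

For the proof we put all experiments into one. Let $\T$ be the countable set of histories whose nodes are natural numbers. We regard $\T$ as an infinite experiment: if $h\in\T$ has top $v$ with inputs $v_1,\dots,v_k$, then the node $h$ of $\T$ carries the box $f_v$ and has inputs $h|v_1,\dots,h|v_k$. Each node of $\T$ has finitely many ancestors, so a model $F$ defines a law $P_F^\T$. Permutations of $\N$ act on $\T$ by renaming and preserve this law. Once the nodes of an experiment $e$ are numbered, $v\mapsto e|v$ identifies $e$ with a subexperiment of $\T$.

\begin{definition}[exchangeable coupling]
An \emph{exchangeable coupling} of models $F_1,\dots,F_m$ is a random family $Z_h=(Z_h^1,\dots,Z_h^m)$, $h\in\T$, whose law is invariant under permutations of $\N$ and whose $j$th component has law $P^\T_{F_j}$. We write $Q^e$ for the law of $(Z_{e|v})_{v\in e}$, which does not depend on the numbering of $e$.
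\end{definition}

Such a coupling need not respect the causal order, and the laws $Q^e$ need not come from any causal model. Its almost sure properties, however, can always be realized by one.

\begin{theorem}[realization]\label{real}
Let an exchangeable coupling of $F_1,\dots,F_m$ be given. For one experiment $e$ from each isomorphism class, let $C_e$ be a Borel set with $Q^e(C_e)=1$. Then there are natural transformations $z^j:\Omega\Rightarrow F_j$, given by measurable maps, such that for each of these $e$
\[
\big(z^1(r_v),\dots,z^m(r_v)\big)_{v\in e}\in C_e\qquad\text{for $P_\Omega^e$-almost every }(r_v)_{v\in e}.
\]
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (c) implies (b) and (b) implies (d). Lemma \ref{basic} shows that (d) implies (a).

Assume (a). Every finite subset of $\T$ lies in a finite subexperiment, so the family of all readings on $\T$ has the same law $\nu$ in both models. Couple the models independently given the readings:
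\[
\int P_F^\T(\cdot\mid y)\otimes P_{F'}^\T(\cdot\mid y)\,\nu(dy).
\]
A permutation preserves both laws and commutes with taking readings. Since conditional distributions are unique almost everywhere, it preserves this coupling. Apply Theorem \ref{real}, with $C_e$ the set on which the two readings agree at every node. We obtain natural transformations $z,z'$ with $o^Fz=o^{F'}z'$ almost surely. Giving $\Omega$ the readings $o^Fz$ proves (b).

Assume (b), with strict abstractions $\tau:R\to F$ and $\tau':R\to F'$. For each box let $K_f(\cdot\mid s,y)$ be the conditional law of an output of $R(f)(\cdot\mid s)$, given that its image under $\tau$ is $y$. Define $\rho:\Omega(X)\to R(X)$ recursively by
\[
\rho(f[\xi](r))=\widehat{K_f}(\rho r,y,\xi''),\qquad\text{where } y=\widehat{F(f)}(\tau\rho r,\xi').
\]
By \eqref{nat}, $y$ has law $\tau_*R(f)(\cdot\mid\rho r)$. So $\rho(f[\xi](r))$ has law $R(f)(\cdot\mid\rho r)$, and its image under $\tau$ equals $y$ for almost every $\xi$. Thus $\rho$ is natural, and induction along an experiment gives $\tau\rho=\sigma$ almost surely. It follows that $\tau'\rho$ is natural and that $o^{F'}\tau'\rho=o^F\tau\rho=o^F\sigma$ almost surely. This is (c).
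\end{proof}

The theorem also applies to models with different graphs. Given a Markov functor $\Phi:\syn_G\to\syn_H$, \citet{OS} call $F_H$ a $\Phi$-\emph{abstraction} of $F_G$ when there is a natural transformation $F_G\Rightarrow F_H\Phi$. Applying Theorem \ref{main} to two such composites gives the following.

\begin{corollary}
Let $\Phi:\syn_G\to\syn_H$ and $\Phi':\syn_G\to\syn_{H'}$ be Markov functors, and let readings be given on $F_H\Phi$ and $F_{H'}\Phi'$. There is a model over $G$ having $F_H$ as a $\Phi$-abstraction and $F_{H'}$ as a $\Phi'$-abstraction, both preserving readings almost surely, if and only if $F_H\Phi$ and $F_{H'}\Phi'$ are indistinguishable.
\end{corollary}

If the two models have finite value sets, the refinement can be taken finite as well. Starting from $R,\tau,\tau'$ as in (b), take as values of $X$ the pairs of positive mass under $(\tau,\tau')_*\mu^R_X$. To apply a box to such pairs, draw inputs independently from the measures $\mu^R_{X_i}$ conditioned on those pairs, apply $R(f)$, and then apply $(\tau,\tau')$. Both projections are natural, and the readings agree on every pair.

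Theorem \ref{real} also glues together several models that are related by something weaker than equal readings.

\begin{corollary}\label{glue}
Let $F_1,\dots,F_m$ have Polish value spaces, and let $C_X\subseteq\prod_jF_j(X)$ be closed. Suppose that for each experiment $e$ the laws $P^e_{F_j}$ have some coupling under which the tuple at every node lies in the relevant $C_X$. Then there are natural transformations $z^j:\Omega\Rightarrow F_j$ with $(z^1_X,\dots,z^m_X)\in C_X$ almost surely, for every $X$.
\end{corollary}

\begin{proof}
The couplings of the laws $P^\T_{F_j}$ form a weakly compact set, and the constraint at any one node defines a closed subset. A coupling on a finite subexperiment extends to $\T$ by running the models independently elsewhere. Hence the set of couplings satisfying all constraints is nonempty. It is also compact, convex and stable under permutations. Average one of its members over the permutations of $\{1,\dots,n\}$ and take a limit point as $n\to\infty$. The limit is invariant under all finitely supported permutations. These determine the action on finite marginals, so it is exchangeable. Now apply Theorem \ref{real}.
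\end{proof}

For example, $C_X$ may be an order, or may require that pairs of models agree on the readings they share. The latter condition is closed after refining the topologies so that the readings are continuous \citep[Theorem 13.11]{Kechris}. Partial descriptions that can be reconciled separately in each experiment can therefore be reconciled by one causal model.

\section{Intervention}

An intervention on $X$ is represented by an additional box $\hat x$ with output $X$. It has no inputs if it sets the distribution of $X$, and may have inputs if it is a policy. Replacing the ordinary box of $X$ by $\hat x$ turns one experiment into another. Theorem \ref{main} thus covers any countable family of interventions. The common refinement $R$ has its own version of each, and Lemma \ref{basic} gives
\[
\tau_*P_R^{do(i)}=P_F^{do(i)},\qquad \tau'_*P_R^{do(i)}=P_{F'}^{do(i)}
\]
for every combination $i$ of them. Both models are then exact transformations of $R$ in the sense of \citet{Rub}.

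When there are hidden variables, indistinguishability is finer than ordinary interventional equivalence. Let $U\to Y$, with $U$ a hidden fair bit. Let $Y$ equal $U$ in one model and be an independent fair bit in the other. No intervention on $Y$ separates the models, but running the mechanism of $Y$ twice on the same $U$ does. Consequently no chain of abstractions connects them.

A countable family can contain all hard interventions on countable observed variables, as well as randomized interventions of full support on continuous ones. The restriction to countable families cannot simply be removed.

\begin{proposition}
There are two indistinguishable models with interventions $\hat x_a$ depending measurably on $a\in\mathbb R/\mathbb Z$ that have no common refinement whose interventions depend measurably on $a$.
\end{proposition}

\begin{proof}
Let $X$ be hidden, with values in $(\mathbb R/\mathbb Z)\times\mathbb Z_2$, and let $\hat x_a$ return $a$ together with a fair bit. Fix an irrational $\theta$. In the model $F_\epsilon$, $\epsilon\in\mathbb Z_2$, a box $X\otimes X\to Y$ sends $(a,p),(a',p')$ to the observed bit $p+p'+\epsilon$ if $a'=a+\theta$, and to $0$ otherwise. An experiment involves finitely many $a$. On these we can choose $c(a)\in\mathbb Z_2$ with $c(a)+c(a+\theta)=1$ whenever both occur. Adding $c(a)$ to the hidden bits preserves their law and turns the readings of $F_0$ into those of $F_1$. So the models are indistinguishable.

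In a common refinement, let $\delta$ be the difference of the two hidden bits assigned to a value of $X$. Independent draws from $\hat x_a$ and $\hat x_{a+\theta}$ must have values of $\delta$ that sum to $1$. Hence $\delta$ is almost surely a constant $c(a)$ under $\hat x_a$, with $c$ measurable and $c(a+\theta)=c(a)+1$. Then $c$ is invariant under the ergodic rotation by $2\theta$ and so is constant almost everywhere, a contradiction.
\end{proof}

The last step is the familiar fact that an irrational rotation has no measurable two-colouring.

\section{Comparison with Existing Approaches}

The abstraction criteria of \citet{Rub}, \citet{BH}, \citet{OS} and \citet{ED} are consistency conditions on a map between models. \citet{LT} unify many such conditions and distinguish consistency of queries from consistency of components; our abstractions are of the latter kind. Theorem \ref{main} differs in that its hypothesis mentions no map and no hidden values. \citet{Wang} study contextual equivalences of causal programs that recover observational, interventional and counterfactual equivalence. Our question is which behavioural equivalence is generated by abstraction.

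Experiments that reuse hidden values are well established. They appear as interchange interventions \citep{Geiger} and as inflations \citep{WSF}. \citet{NW} show that inflation is complete for the \emph{existence} of a latent variable model with a given distribution. Our results concern its \emph{uniqueness}. Our experiments are also more general than inflations, since one history may contain several runs of the same mechanism.

There are three close precedents for Theorem \ref{main}. For mechanisms with one input, tests and modal formulas characterize bisimulation \citep{LS}, and \citet{DEP} construct spans of labelled Markov processes on continuous spaces. For processes ordered in time, there is the theory of adapted distributions \citep{HK}, which \citet{BBP} connect with bicausal couplings. \citet{CE} define such couplings on general DAGs. Finally, the uniqueness theorem for graphons \citep{BCL} gives both common refinements and canonical quotients for one observed effect of two independent hidden causes. None of these characterizations covers a mechanism whose several hidden inputs may share ancestors in different ways. In that situation the route through a canonical quotient is unavailable, as Theorem \ref{diamond} will show.

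The equivalence theorem of Hoover and Kallenberg \citep[Theorem 7.28]{Kal05} relates two representations of an exchangeable array. Its transformations may use noise attached to arbitrary finite sets of indices, so they are not natural transformations. Representations of DAG-exchangeable arrays \citep{JLSY} contain similar noise, and its treatment in Markov categories is studied by \citet{Ack24}. Removing this noise is the main step of Theorem \ref{real}. The idea that a single deterministic choice can be generic for countably many almost sure conditions goes back to \citet{Myc}. Borel structures with prescribed almost sure properties are constructed by other means in \citet{PV} and \citet{AFP}.

\section{Existence Conditions for a Common Abstraction}

A common refinement adds detail to both models. One may instead try to remove detail until they coincide. To do so we isolate the part of a hidden value that can affect a reading.

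Let $d$ be a diagram with input list $A=(X_1,\dots,X_n)$, and let $\varphi$ be a bounded measurable function of the readings of its outputs. The corresponding \emph{probe} is
\[
t^F(x_1,\dots,x_n)=\int\varphi(o^Fy)\,F(d)(dy\mid x_1,\dots,x_n).
\]
A \emph{slice} is a function on $F(X_1)$ of the form
\[
x\mapsto\int t^F(x,w)\,\psi(w)\,\mu^F_{(X_2,\dots,X_n)}(dw),
\]
with $\psi$ bounded and measurable. Let $\A_X^F$ be the $\sigma$-algebra generated by the slices on $F(X)$. Throughout, $\sigma$-algebras are compared up to null sets.

\begin{definition}[reduced model]
A model $F$ is \emph{reduced} if $\A_X^F$ is the whole Borel $\sigma$-algebra for every $X$.
\end{definition}

For a finite model, this means that any two values that can occur are separated by some probe whose other inputs are held at values that can occur. It extends the notion of a twin-free graphon.

\begin{lemma}\label{slices}
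(i) Every probe is measurable for $\A^F_{X_1}\otimes\dots\otimes\A^F_{X_n}$, up to a $\mu_A^F$-null set. (ii) If $\tau:R\to F$ is an abstraction, then $\A_X^R=\tau^{-1}\A_X^F$.
\end{lemma}

\begin{proof}
(i) Let $E_i$ be conditional expectation onto $\A^F_{X_i}$, acting on the $i$th factor of $L^2(\mu_A^F)$. Since slices are $\A^F_{X_1}$-measurable, $t^F-E_1t^F$ is orthogonal to every bounded product $\chi(x)\psi(w)$, and so vanishes. Permuting the inputs of $d$ gives $t^F=E_it^F$ for each $i$. Hence $t^F=E_1\cdots E_nt^F$.

(ii) Feed the inputs of $d$ from disjoint histories. Lemma \ref{basic}(i) gives $t^R=t^F\circ\tau$ almost everywhere for $\mu_A^R$, and also $\tau_*\mu^R_X=\mu^F_X$. The slice of $t^R$ with weight $\psi$ is therefore the pullback of the slice of $t^F$ with weight $w\mapsto\mathbb E[\psi\mid\tau=w]$. Every weight on the side of $F$ arises in this way.
\end{proof}

\begin{theorem}\label{ident}
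Let $M$ be reduced. A model $F$ is indistinguishable from $M$ if and only if $M$ is an abstraction of $F$. Two reduced models are indistinguishable if and only if they are isomorphic.
\end{theorem}

\begin{proof}
Suppose that $F$ and $M$ are indistinguishable. Theorem \ref{main} gives abstractions $\tau:R\to F$ and $\tau':R\to M$. By Lemma \ref{slices}(ii), $\tau'_X$ generates $\A_X^R=\tau_X^{-1}\A_X^F$. Hence $\tau'=\rho\tau$ almost surely for some measurable $\rho$, and $\rho$ is an abstraction by Lemma \ref{basic}(ii). If $F$ is also reduced, then symmetrically $\tau=\rho'\tau'$, and $\rho,\rho'$ are almost surely inverse to each other. The converses follow from Lemma \ref{basic}(i).
\end{proof}

No assumption is made on $F$ here. A low-level system that passes all the experiments of a reduced high-level model must contain that model's hidden variables, each as a function of the corresponding low-level variable.

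It remains to find reduced models. Call $F$ \emph{nonsingular} if, in every experiment, the joint law of the inputs of each node is absolutely continuous with respect to $\mu_A^F$, where $A$ is the input list of its box. Models with countable value sets are nonsingular. So is a model over a DAG whose kernels have densities with respect to fixed $\sigma$-finite measures $\lambda_X$. Indeed, the inputs of a node then have a joint density, and each lies almost surely where $d\mu^F_X/d\lambda_X>0$.

Call $F$ \emph{Feller} if its value and reading spaces are Polish, its readings are continuous, and its kernels are weakly continuous in their inputs. The condition on kernels holds for any structural equations that are continuous in the parents, including deterministic ones.

\begin{theorem}\label{exist}
Every nonsingular model and every Feller model has a reduced abstraction.
\end{theorem}

\begin{proof}
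See Appendix B.
\end{proof}

By Theorem \ref{ident} this abstraction, $F^{\mathrm{red}}$, is unique up to isomorphism. For such $F$, the models $F'$ indistinguishable from $F$ are exactly those that fit into
\[
F^*\longrightarrow F'\longrightarrow F^{\mathrm{red}}.
\]
For unrestricted mechanisms the right-hand end may be missing, and whether this can happen depends only on the graph. Say that a DAG has a \emph{diamond} if two distinct directed paths have the same endpoints.

\begin{theorem}\label{diamond}
For a finite DAG $G$ the following are equivalent, where (ii) and (iii) range over all choices of reading spaces.
\begin{enumerate}
\item[(i)] $G$ has no diamond.
\item[(ii)] Every model over $\Sigma_G$ has a reduced abstraction.
\item[(iii)] Any two indistinguishable models over $\Sigma_G$ have a common abstraction.
\end{enumerate}
\end{theorem}

\begin{proof}
If the histories of two inputs of a node overlap, they give a diamond in $G$. Under (i), the inputs of each node are therefore independent, so every model is nonsingular. Theorem \ref{exist} gives (ii), and Theorem \ref{ident} shows that (ii) implies (iii).

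Suppose that $G$ has a diamond. Choose two directed paths from a vertex $D$ to a vertex $Y$ with disjoint interiors. One of them, say the first, has an interior vertex; let $L$ be the successor of $D$ on it. We define two models $F,F'$ in which only $Y$ is observed.
\begin{itemize}
\item Vertices off the two paths have a single value, and $D$ is uniform on $\{\pm1\}^\N$.
\item Each interior vertex copies its predecessor on its path, with one exception. In $F$, the vertex $L$ multiplies the coordinates of $D$ by independent signs of mean $1/2$.
\item $Y=1$ if the values $x,x'$ of its two predecessors satisfy $\limsup_n\frac1n\sum_{i\le n}x_ix_i'>\frac14$, and $Y=0$ otherwise.
\end{itemize}
In any experiment, trace the two paths back from a $Y$-node. If they reach the same $D$-node, the averages tend to $1/2$ in $F$ and to $1$ in $F'$. Otherwise they tend to $0$. So the models are indistinguishable.

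Suppose that $M$ is a common abstraction, with $\tau:F\to M$. Two $L$-nodes with the same inputs have equal values in $F'$, and hence in $M$. Their values $x,x'$ in $F$ thus satisfy $\tau_L(x)=\tau_L(x')$ almost surely. The pairs $(x_i,x'_i)$ are independent pairs of uniform signs with correlation $1/4$. For any bounded measurable real function $\chi$ of $\tau_L$, the Fourier--Walsh expansion therefore gives
\[
\sum_S\widehat\chi(S)^2=\mathbb E[\chi(x)^2]=\mathbb E[\chi(x)\chi(x')]=\sum_S4^{-|S|}\widehat\chi(S)^2,
\]
where $S$ ranges over finite subsets of $\N$. So every such $\chi$, and hence $\tau_L$, is constant almost everywhere. Every $L$-node is uniform in $F$. It follows that in $M$ every $L$-node takes one and the same value almost surely.

Let $e_0$ be the history of $Y$ that is a tree, so that no node is used twice as an input. Form $e_1$ by reconnecting the $D$-input of the $L$-node on the first path to the $D$-node on the second path. Run $M$ on both experiments with the same samplers and seeds. The reconnected node has the same constant value in both runs, so all values agree. But the reading of $Y$ must be $0$ in $e_0$ and $1$ in $e_1$. This contradiction shows that (iii) fails.
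\end{proof}

The example uses the classical fact that noisy copies of a sequence have no common part \citep{GK,Wit}. It applies to the heart disease graph of the introduction. On that graph, having a common abstraction is not even transitive, since $F$ and $F'$ each have one with their common refinement.

\section{Discussion}

We have shown that two causal models are abstractions of one model exactly when no string diagram separates them. A definition of sameness in terms of mechanisms and a definition in terms of observations thus coincide. If two models describe the same system, a refinement and two natural transformations certify this. If they do not, one finite experiment refutes it.

The results also favour common refinement over the two other obvious definitions. Common abstraction agrees with it for regular models and for graphs without diamonds, but fails to be an equivalence relation in general. Isomorphism is correct for reduced models, but for general continuous models it is very fine. For an invertible measure-preserving map $T$ of $[0,1]$, consider $C\to Y\leftarrow D$, where $C$ is an observed fair bit, $D$ is hidden and uniform, and $Y=T^C(D)$ is hidden. These models are all indistinguishable. Yet \eqref{nat} shows that two of them are isomorphic exactly when their maps are conjugate, and conjugacy is not a Borel relation \citep{FRW}. Common refinement, by contrast, is classified by countably many observable distributions.

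Two limitations remain. The criterion uses experiments that reuse hidden values. These are available for simulators, neural networks and some repeated-measurement designs, but not for every system. Also, our transformations come from an almost sure choice and are in general only measurable. It would be useful to know when they can be computed, and what replaces Theorem \ref{main} in process theories without copying.

\appendix

\section{Proof of Theorem \ref{real}}

We use the Aldous--Hoover theorem \citep{Ald,Hoo} in the following form \citep[Theorem 7.22]{Kal05}.

\begin{quote}
Let $(W_{\mathbf k})$ be random elements of a standard Borel space, indexed by the finite sequences $\mathbf k=(k_1,\dots,k_n)$ of distinct natural numbers. Suppose that their joint law is invariant under permutations of $\N$. Let $U_S$ be independent uniform variables indexed by the finite sets $S\subseteq\N$, including the empty set. Then there are Borel functions $a_n$ such that $(W_{\mathbf k})$ has the same law as the family
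\[
a_n\big((U_{\{k_i:\,i\in I\}})_{I\subseteq\{1,\dots,n\}}\big).
\]
\end{quote}

\paragraph{Step 1: Representing the coupling.}
From each isomorphism class of histories with $n$ nodes, choose a representative on $\{1,\dots,n\}$. Isomorphisms of histories are unique, so each $h\in\T$ comes from exactly one representative by exactly one renaming $i\mapsto k_i$. Let $W_{\mathbf k}$ list the countably many $Z_h$ obtained with the renaming $\mathbf k$. This family is exchangeable, with values in a countable disjoint union of standard Borel spaces. We may therefore assume that
\[
Z_h=g_h\big((U_S)_{S\subseteq h}\big),\qquad h\in\T,
\]
where the Borel functions $g_h=(g_h^1,\dots,g_h^m)$ correspond to each other under isomorphisms. By transport, $g_h$ is defined for a history on any node set. For an experiment $e$ and $u=(u_S)_{S\subseteq e}$, we write $g_{e|v}(u)$ for $g_{e|v}$ applied to the coordinates $S\subseteq e|v$. Then
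\begin{equation}\label{push}
u\mapsto\big(g_{e|v}(u)\big)_{v\in e}\quad\text{carries Lebesgue measure to }Q^e.
\end{equation}

\paragraph{Step 2: Recovering the mechanisms.}
Let $h$ have top $v$, with box $f$ and inputs $v_1,\dots,v_k$. Write $u=(u^-,u^+)$, where $u^+$ consists of the coordinates $S\ni v$. Let $\gamma_h^j(\cdot\mid u^-)$ be the law of $g_h^j(u^-,u^+)$ for uniform $u^+$. We claim that, for Lebesgue-almost every $u^-$,
\begin{equation}\label{local}
\gamma_h^j(\cdot\mid u^-)=F_j(f)\big(\cdot\mid g^j_{h|v_1}(u^-),\dots,g^j_{h|v_k}(u^-)\big).
\end{equation}

Take $h\in\T$, and for each number $i\notin h$ let $h_i$ be $h$ with its top renamed $i$. The nodes $h_i$ of $\T$ all have the same box and the same inputs. Since $Z^j$ has law $P^\T_{F_j}$, the variables $Z^j_{h_i}$ are conditionally independent given the values at those inputs, with common law $F_j(f)(\cdot\mid Z^j_{h|v_1},\dots,Z^j_{h|v_k})$. By Step 1 they are also conditionally independent given $U^-=(U_S)_{S\subseteq h\setminus\{v\}}$, with common law $\gamma_h^j(\cdot\mid U^-)$. By the law of large numbers, their frequency in any fixed Borel set converges almost surely to its mass under each of the two laws. A countable generating algebra of Borel sets now gives \eqref{local}.

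\paragraph{Step 3: Replacing the shared noise.}
Call a set $S$ of nodes of an experiment $e$ \emph{rooted at $v$} if $v\in S\subseteq e|v$. A set has at most one root. The noise of a rooted set can be produced by the mechanism at its root. The noise of an unrooted set has no such source.

We cannot make the latter a constant for each shape of set. Two sets of the same shape in one history would then receive equal values, and \eqref{local} says nothing about that null event. Nor can we generate it with the correct law from the seeds of its members. For measurable $s:[0,1]^2\to\{\pm1\}$ and independent uniform $\xi_1,\xi_2,\eta_1,\eta_2$, the expectation of $\prod_{i,j}s(\xi_i,\eta_j)$ is the sum of the fourth powers of the singular values of $s$. This is positive, so the four factors are never independent fair signs. We therefore aim only for absolute continuity.

Split each seed $\xi$ measurably into independent uniform variables $\xi^0,\xi^1,\xi^2,\dots$. For each history $h$, give the subsets $S$ containing its top distinct numbers $n(h,S)\ge1$, compatibly with isomorphisms. Fix a Borel injection $\kappa$ from the standard Borel space of finite subsets of $[0,1]$ into $[1,2]$. Given a continuous $b:[0,2]\to\mathbb R$ and seeds $(\xi_v)_{v\in e}$, define
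\begin{equation}\label{noise}
u_S=\begin{cases}
\xi_v^{\,n(e|v,\,S)}&\text{if $S$ is rooted at $v$},\\[2pt]
b\big(\kappa(\{\xi_v^0:v\in S\})\big)\bmod 1&\text{if $S$ is unrooted}.
\end{cases}
\end{equation}
The empty set counts as unrooted. The value $u_S$ is unchanged when $e$ is replaced by a subexperiment containing $S$.

Suppose that the seeds are independent and uniform and that $b$ is an independent standard Brownian motion $B$. Then \emph{the law of $(u_S)_{S\subseteq e}$ is absolutely continuous with respect to Lebesgue measure}. To see this, condition on the $\xi_v^0$, which are almost surely distinct. The unrooted sets evaluate $B$ at distinct positive times. They give a nondegenerate Gaussian vector, whose reduction modulo $1$ has a density. The rooted sets use distinct variables $\xi_v^n$ with $n\ge1$. These are uniform and independent of each other, of $B$, and of the conditioning.

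\paragraph{Step 4: Defining the transformations.}
A term $r$ determines a history $h(r)$ with seeds. Its nodes are the distinct subterms of $r$, and the subterm $f[\xi](s_1,\dots,s_k)$ has box $f$, seed $\xi$ and inputs $s_1,\dots,s_k$. Let $u(b,r)$ be the family \eqref{noise} for this history.

Let $r=f[\xi](r_1,\dots,r_k)$, and vary $\xi$ with the $r_i$ fixed. The nodes other than the top are the subterms of the $r_i$. So neither the shape of $h(r)$ nor $u^-(b,r)$ depends on $\xi$. Every set containing the top is rooted there, so $u^+(b,r)$ is uniform when $\xi$ is.

Define $z_b^j(r)$ by recursion on the depth of $r$. If
\begin{equation}\label{check}
\gamma^j_{h(r)}\big(\cdot\mid u^-(b,r)\big)=F_j(f)\big(\cdot\mid z_b^j(r_1),\dots,z_b^j(r_k)\big),
\end{equation}
put $z_b^j(r)=g^j_{h(r)}(u(b,r))$. Otherwise put $z_b^j(r)=\widehat{F_j(f)}(z_b^j(r_1),\dots,z_b^j(r_k),\xi)$.

Condition \eqref{check} does not involve $\xi$. In either case, for uniform $\xi$, the law of $z_b^j(r)$ is the right side of \eqref{check}. Moreover $z_b^j(r)$ is jointly Borel in $(b,r)$. Indeed, the terms fall into countably many Borel classes on which the tree and the pattern of equal subterms are constant, and equality of two kernels is a Borel condition. Hence $z_b^j:\Omega\Rightarrow F_j$ is a natural transformation for \emph{every} $b$.

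\paragraph{Step 5: Fixing the path.}
Run $\Omega$ on an experiment $e$, obtaining terms $r_v$ with independent uniform top seeds $\xi_v$. Let $B$ be an independent Brownian motion and define $u$ by \eqref{noise}. The seeds are almost surely distinct. In that case $w\mapsto r_w$ is an isomorphism from $e|v$ to $h(r_v)$, under which $u(B,r_v)$ is the restriction of $u$.

By Step 3, $u$ almost surely avoids any given Lebesgue-null set. So almost surely \eqref{local} holds at $u$ for every $j$ and every history $e|v$. Induction in a causal order then shows that \eqref{check} holds at every $r_v$ and that
\[
z_B^j(r_v)=g^j_{e|v}(u).
\]
By \eqref{push}, the set of $u$ for which $(g_{e|v}(u))_{v\in e}\notin C_e$ is also Lebesgue-null. Therefore
\[
\big(z_B^1(r_v),\dots,z_B^m(r_v)\big)_{v\in e}\in C_e
\]
almost surely. By Fubini's theorem, almost every path $b$ satisfies the conclusion of the theorem for $e$. There are countably many $e$ to consider, so one path $b$ satisfies it for all of them. Take $z^j=z_b^j$. \hfill$\blacksquare$

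\section{Proof of Theorem \ref{exist}}

Since $L^2(\mu_X^F)$ is separable, countably many slices generate $\A_X^F$. Rescale them to form a map $q_X:F(X)\to M(X):=[-1,1]^\N$. The identity diagram shows that the reading is $\A_X^F$-measurable. Thus $o^F=o^Mq$ almost surely for some measurable $o^M$.

It suffices to find kernels $M(f)$ for which
\begin{equation}\label{quot}
q_*F(f)(\cdot\mid x)=M(f)(\cdot\mid qx)
\end{equation}
holds almost surely at the inputs of every node. Then $q$ is an abstraction. By Lemma \ref{slices}(ii), $q^{-1}\A_X^M=\A_X^F$, which is the $\sigma$-algebra generated by $q_X$. Hence $M$ is reduced.

Let $f$ have input list $A$ and output $Y$. Let $s_1,\dots,s_l$ be slices on $F(Y)$, not necessarily distinct, obtained from probes $t_i$ and weights $\psi_i$. The function
\[
t(x,w_1,\dots,w_l)=\int\prod_{i=1}^lt_i(y,w_i)\,F(f)(dy\mid x)
\]
is again a probe: its diagram applies $f$ and passes copies of the result to the diagrams of the $t_i$. By Fubini's theorem,
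\begin{equation}\label{moment}
\int s_1(y)\cdots s_l(y)\,F(f)(dy\mid x)=\int t(x,w_1,\dots,w_l)\prod_{i=1}^l\psi_i(w_i)\,\mu^F(dw_i).
\end{equation}
All moments of $q_*F(f)(\cdot\mid x)$ have this form. Moments determine a probability measure on $[-1,1]^\N$, and they generate the Borel $\sigma$-algebra of the space of such measures.

\paragraph{Nonsingular models.}
By Lemma \ref{slices}(i), the right side of \eqref{moment} agrees $\mu_A^F$-almost everywhere with a measurable function of $qx$. The same is therefore true of the measure $q_*F(f)(\cdot\mid x)$. This gives a kernel satisfying \eqref{quot} for $\mu_A^F$-almost every $x$. By nonsingularity, \eqref{quot} holds almost surely at every node.

\paragraph{Feller models.}
Weakly continuous kernels between Polish spaces are closed under composition and products, and they include copying. Probes with continuous $\varphi$ are therefore continuous, and so are their slices. These slices already generate $\A_X^F$, because the bounded Borel functions are the closure of the bounded continuous ones under bounded pointwise limits. Choose the coordinates of $q_X$ among these slices. The pairs of points separated by any one of them form an open subset of $F(X)^2$. By the Lindel\"of property, we can add countably many coordinates so that $q_X$ separates every pair that any of them separates.

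Let $K_X$ be the support of $\mu_X^F$, and let $t$ be a probe with continuous $\varphi$. If $q_X(x)=q_X(x')$, then all slices of $t$ agree at $x$ and $x'$. Thus $t(x,w)=t(x',w)$ for almost every $w$, and by continuity for every $w$ in the product of the supports. Changing one argument at a time, we see that on the product of the supports $t$ depends only on the images of its arguments under $q$.

By \eqref{moment}, the map $x\mapsto q_*F(f)(\cdot\mid x)$ on $K_{X_1}\times\dots\times K_{X_k}$ is therefore constant on the fibres of $q$. A Borel map between standard Borel spaces that is constant on the fibres of another Borel map factors through it by a Borel map. This is a standard consequence of Lusin's separation theorem \citep[Theorem 14.7]{Kechris}. We obtain a kernel $M(f)$ satisfying \eqref{quot} on the product of the supports, and in every experiment the inputs of every node lie there almost surely. \hfill$\blacksquare$

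\end{document}
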